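# A SHORT PROOF OF THE MAXISET THEOREM FOR MODEL SELECTION ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the theorem of Autin, Loubes and Rivoirard describing the functions that a penalized wavelet estimator recovers at a given polynomial rate in Gaussian white noise. One argument covers nested and non-nested models, every smoothness index, and the whole announced range of penalty constants. It relies on no external oracle inequality or concentration theorem.

## 1. Introduction

A nonparametric estimator can be judged by its worst risk over a class of functions chosen beforehand. It can also be judged by its maxiset, the set of all functions that it recovers at a prescribed rate. Maxisets were computed for thresholding rules in [Kerkyacharian and Picard, 2000] and for linear rules in [Rivoirard, 2004]. Each such result has two halves: good approximation implies small risk, and conversely.

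For least squares estimators with a penalty proportional to the dimension, the question was taken up in [Autin et al., preprint]. The main result of that paper, Theorem 3.2, identifies the maxiset for a non-nested collection of wavelet models that goes back to [Birgé and Massart, 2000]. Its Theorem 3.1 treats nested models. The direct half is taken from the Gaussian model selection theorem of [Birgé and Massart, 2001] and [Massart, 2007], which rests on concentration of measure. The converse half uses, without proof, that the risk of the selected estimator is at least the smallest risk of a fixed model. This needs an argument, since the selected model depends on the noise.

The closest complete treatment that we know is [Autin et al., 2010]. Its Proposition 5 obtains the non-nested maxiset from Massart's theorem and a general converse theorem. That converse requires the penalty constant to exceed a threshold depending on an upper bound for the smoothness. Proposition 2 of the same paper removes this requirement for nested models.

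Our purpose is to prove both halves directly, under the original condition on the penalty. Let $b_J(s)$ be the smallest squared bias among the models of resolution $J$. We show that, for all $J$ and $n$,

$$\frac14\min\Big(b_J(s),\frac{2^J}{n}\Big)\ \le\ \mathbb E\|\hat s_{\hat m}-s\|_2^2\ \le\ C\Big(b_J(s)+\frac{2^J}{n}\Big). \tag{1.1}$$

The maxiset follows by choosing $J$ in terms of $n$ on the right, and $n$ in terms of $J$ on the left.

The left inequality holds for every selection rule: a model of low resolution pays the bias, and a model of high resolution pays the noise of a fixed block of coordinates. For nested models this is the reasoning behind the balanced oracle; see Lemma 2.3 and inequality (3.5) of [Blanchard et al., 2018]. We observe that it applies equally to the non-nested collection, where it replaces the general converse theorem.

The right inequality is a case of the Birgé–Massart bound. We prove it by cancelling the coordinates that two models share and computing one Gaussian integral. Working directly with chi-square variables is a known device, used for instance in [Baraud et al., 2009] and, through exponential moments, in [Belitser and Nurushev, 2020].

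Section 2 fixes the definitions, Section 3 contains the theorems and their proofs, and Section 4 compares the argument with the earlier ones.

## 2. The maxiset point of view

As in [Autin et al., preprint], we use the sequence form of the white noise model. The signal is $s=\sum\beta_{jk}\psi_{jk}$, where $(\psi_{jk})$ is an orthonormal wavelet system indexed by $\Lambda=\{(j,k):\ j\ge-1,\ k\in\mathcal I_j\}$ and $\|s\|_2^2=\sum\beta_{jk}^2<\infty$. We observe

$$\hat\beta_{jk}=\beta_{jk}+\frac{1}{\sqrt n}z_{jk},\qquad z_{jk}\overset{iid}{\sim}\mathcal N(0,1).$$

For a constant $c$ depending on the wavelet, $1\le|\mathcal I_{-1}|\le c$ and $2^j\le|\mathcal I_j|\le c2^j$ for $j\ge0$. Hence the block $\Lambda_J=\{(j,k)\in\Lambda:\ j<J\}$ satisfies

$$2^J\le|\Lambda_J|\le c2^J,\qquad J\ge0. \tag{2.1}$$

Let $\alpha>0$ and $\gamma=2\alpha/(2\alpha+1)$. The maxiset of a sequence of estimators $\hat s_n$ is

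$$MS(\hat s_n,n^{-\gamma})=\Big\{s:\ \sup_{n\ge1}n^{\gamma}\,\mathbb E\|\hat s_n-s\|_2^2<\infty\Big\},$$

and the Besov space is understood through its wavelet description,

$$\mathcal B^\alpha_{2,\infty}=\Big\{s:\ \sup_{J\ge-1}2^{2\alpha J}\sum_{j\ge J}\sum_k\beta_{jk}^2<\infty\Big\}.$$

For a set $\mathcal F$ defined by such a supremum, the ball $\mathcal F(R)$ consists of the functions for which the supremum is at most $R$. We write $MS=\mathcal F$ when the two sets coincide and their radii control each other:

$$\forall R'\ \exists R:\ \mathcal F(R')\subset MS(R),\qquad\quad \forall R,L\ \exists R':\ MS(R)\cap\{\|s\|_2\le L\}\subset\mathcal F(R'). \tag{2.2}$$

The preprint writes the second inclusion without a bound on $\|s\|_2$. In that form it is false for the estimators considered here, as Remark 2 shows. This correction does not affect the equality of the sets.

## 3. Maxisets for model selection in the white noise model

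For a sequence $u$ and a set $a\subset\Lambda$, write $|u|_a^2=\sum_{i\in a}u_i^2$. A model is a finite set $m\subset\Lambda$. Its dimension is $D_m=|m|$, and its least squares estimator $\hat s_m=\sum_{i\in m}\hat\beta_i\psi_i$ has loss

$$\|\hat s_m-s\|_2^2=|\beta|_{m^c}^2+\frac1n|z|_m^2. \tag{3.1}$$

Throughout, $\mathcal M$ is a collection of models and $\kappa>0$ is any number such that

$$\Sigma=\sum_{m\in\mathcal M}e^{-\kappa D_m}<\infty. \tag{3.2}$$

The selected model is

$$\hat m=\arg\min_{m\in\mathcal M}\Big(-\|\hat s_m\|_2^2+\frac{KD_m}{n}\Big),$$

with ties broken in any measurable way. We check below that the minimum is almost surely attained.

Both collections of interest have the form $\mathcal M=\bigcup_{J\ge0}\mathcal M^J$, where each $\mathcal M^J$ is finite, nonempty and independent of $n$. With

$$b_J(s)=\min_{m\in\mathcal M^J}|\beta|_{m^c}^2,$$

they share two properties:

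- **(P1)** Every $m\in\mathcal M^J$ contains $\Lambda_J$ and satisfies $D_m\le c'2^J$, for a constant $c'$.
- **(P2)** For every $s$, the sequence $b_J(s)$ is non-increasing in $J$.

We begin with the nested collection, for which $\mathcal M^J=\{\Lambda_{J+1}\}$. Here $b_J(s)=\sum_{j>J}\sum_k\beta_{jk}^2$, both properties are immediate, and (3.2) holds for every $\kappa>0$.

**Theorem 3.1.** *For the nested collection, every $\alpha>0$ and every $K>(1+\sqrt{2\kappa})^2$,*

$$MS(\hat s_{\hat m},n^{-2\alpha/(2\alpha+1)})=\mathcal B^\alpha_{2,\infty}.$$

**Proof:** The three steps below use only (3.2), (P1) and (P2).

*Step 1: the lower bound in (1.1).* Fix $J\ge0$, and let $J'$ be such that $\hat m\in\mathcal M^{J'}$. If $J'\le J$, then $|\beta|^2_{\hat m^c}\ge b_J(s)$ by (P2). If $J'>J$, then $|z|^2_{\hat m}\ge|z|^2_{\Lambda_J}$ by (P1). Put

$$V=\frac1{|\Lambda_J|}\sum_{i\in\Lambda_J}\min(1,z_i^2).$$

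Since $V\le1$ and $|z|^2_{\Lambda_J}\ge2^JV$, identity (3.1) gives in both cases

$$\|\hat s_{\hat m}-s\|_2^2\ge V\min\big(b_J(s),2^J/n\big).$$

As $\min(1,x)\ge x-x^2/4$, we have $\mathbb EV\ge1-3/4$. Taking expectations proves the lower bound.

*Step 2: the upper bound in (1.1).* Put $r=1+\sqrt{2\kappa}$ and $t=(1-1/r)/2$. Since $r\le e^{r-1}$,

$$\mathbb E\,e^{t(z_i^2-r^2)}=\sqrt r\,e^{-r(r-1)/2}\le e^{-(r-1)^2/2}=e^{-\kappa}.$$

By independence, the variable $U=t^{-1}\sum_{m\in\mathcal M}\exp\big(t(|z|_m^2-r^2D_m)\big)$ has mean at most $\Sigma/t$. The inequality $x\le e^x$ gives

$$|z|_m^2\le r^2D_m+U\qquad\text{for all }m\in\mathcal M. \tag{3.3}$$

Because $K>r^2$, we can fix $\lambda\ge2$ with $(\lambda+2)r^2\le\lambda K$. Put $\mu=\sqrt n\,\beta$ and $y=\mu+z$, so that $\hat m$ maximizes $|y|_m^2-KD_m$. In each coordinate,

$$y_i^2\le(1+\lambda)\mu_i^2+(1+1/\lambda)z_i^2,\qquad\quad \mu_i^2\le\lambda y_i^2+2z_i^2. \tag{3.4}$$

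The first inequality and (3.3) yield

$$|y|_m^2-KD_m\le(1+\lambda)n\|s\|_2^2+2U-r^2D_m/\lambda.$$

By (3.2), only finitely many models have dimension below a given bound. So $\hat m$ exists whenever $U<\infty$, hence almost surely.

Now fix $m\in\mathcal M$. Compare the criterion at $m$ and at $\hat m$, cancel the common coordinates, and apply the first inequality of (3.4):

$$\begin{aligned}
|y|^2_{m\setminus\hat m}&\le|y|^2_{\hat m\setminus m}+K(D_m-D_{\hat m})\\
&\le(1+\lambda)|\mu|^2_{m^c}+(1+1/\lambda)|z|^2_{\hat m}+K(D_m-D_{\hat m}).
\end{aligned}$$

Since $\hat m^c\subset m^c\cup(m\setminus\hat m)$, identity (3.1) and the second inequality of (3.4) give

$$\begin{aligned}
n\|\hat s_{\hat m}-s\|_2^2&\le|\mu|^2_{m^c}+\lambda|y|^2_{m\setminus\hat m}+2|z|_m^2+|z|^2_{\hat m}\\
&\le(1+\lambda+\lambda^2)|\mu|^2_{m^c}+2|z|_m^2+\lambda KD_m+\Big[(\lambda+2)|z|^2_{\hat m}-\lambda KD_{\hat m}\Big].
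\end{aligned}$$

By (3.3) and the choice of $\lambda$, the bracket is at most $(\lambda+2)U$. Therefore

$$\mathbb E\|\hat s_{\hat m}-s\|_2^2\le(1+\lambda+\lambda^2)|\beta|^2_{m^c}+\frac{(2+\lambda K)D_m+(\lambda+2)\Sigma/t}{n}.$$

Take for $m$ a model of $\mathcal M^J$ that attains $b_J(s)$. By (P1), this proves the upper bound, with $C$ depending only on $K,\kappa,\Sigma$ and $c'$.

*Step 3: the maxiset.* Put

$$\rho(s)=\sup_{n\ge1}n^\gamma\,\mathbb E\|\hat s_{\hat m}-s\|_2^2,\qquad w(s)=\sup_{J\ge0}2^{2\alpha J}b_J(s).$$

Given $n$, choose $J\ge0$ with $n^{1/(2\alpha+1)}\le2^J<2n^{1/(2\alpha+1)}$. Step 2 gives

$$\rho(s)\le C\,(w(s)+2). \tag{3.5}$$

Conversely, suppose that $\rho(s)\le R$, where $R>0$. Given $J$ such that $u=2^J/(8R)\ge1$, choose $n=\lfloor u^{2\alpha+1}\rfloor$. Then $n\ge u^{2\alpha+1}/2$ and $n^{1-\gamma}\le u$, so Step 1 gives

$$\min\big(b_J(s),2^J/n\big)\le4Rn^{-\gamma}\le4Ru/n<2^J/n.$$

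The minimum must therefore be $b_J(s)$, and

$$b_J(s)\le4Rn^{-\gamma}\le8Ru^{-2\alpha}=(8R)^{2\alpha+1}2^{-2\alpha J}.$$

When $2^J<8R$, we use $b_J(s)\le\|s\|_2^2$ instead. Together these give

$$w(s)\le(8R)^{2\alpha}\max\big(8R,\|s\|_2^2\big). \tag{3.6}$$

By (3.5) and (3.6), the maxiset is $\{s:\ w(s)<\infty\}$. Moreover, (2.2) holds for any $\mathcal F$ whose defining supremum is within constant factors of $\|s\|_2^2+w(s)$.

For the nested collection, the supremum defining $\mathcal B^\alpha_{2,\infty}$ has this property. Its term $J=-1$ is $2^{-2\alpha}\|s\|_2^2$, its term $J=0$ is at most $\|s\|_2^2$, and the remaining terms have supremum $2^{2\alpha}w(s)$. □

Step 1 never asks that one model contain another. It needs only a common block of coordinates and a monotone bias, so it remains valid when the models may also pick coefficients freely at fine scales.

Fix $\theta>2$ and put

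$$A(j,J)=\lfloor2^J(j-J+1)^{-\theta}\rfloor,\qquad j\ge J.$$

In the Birgé–Massart collection, $\mathcal M^J$ consists of all sets formed by $\Lambda_J$ together with exactly $A(j,J)$ indices from each level $j\ge J$. (The exponent is printed as $+\theta$ in the preprint, which is incompatible with the dimension bound stated there. The correct sign appears in Section 3.3 of [Autin et al., 2010].)

Order the coefficients of each level so that $|\beta_{j(1)}|\ge|\beta_{j(2)}|\ge\cdots$, and define

$$\mathcal W^\alpha_{2,\infty}=\Big\{s:\ \sup_{J\ge-1}2^{2\alpha J}\sum_{j\ge J}\ \sum_{k>A(j,J)}\beta_{j(k)}^2<\infty\Big\}.$$

We can now prove the main theorem.

**Theorem 3.2.** *For the Birgé–Massart collection, every $\alpha>0$ and every $K>(1+\sqrt{2\kappa})^2$,*

$$MS(\hat s_{\hat m},n^{-2\alpha/(2\alpha+1)})=\mathcal W^\alpha_{2,\infty}.$$

**Proof:** We have $A(j,J)\le2^J\le|\mathcal I_j|$, and $A(j,J)=0$ for large $j$. So $\mathcal M^J$ is nonempty and finite. Property (P1) holds with $c'=c+\sum_{l\ge1}l^{-\theta}$.

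The best model of $\mathcal M^J$ keeps the $A(j,J)$ coefficients of largest modulus at each level $j\ge J$. Hence

$$b_J(s)=\sum_{j\ge J}\ \sum_{k>A(j,J)}\beta_{j(k)}^2.$$

Since $A(j,J+1)\ge A(j,J)$ for $j\ge J+1$, every term of $b_{J+1}(s)$ occurs in $b_J(s)$. This is (P2), so Steps 1–3 apply.

Finally, $A(j,-1)=0$ for all $j$, so the supremum defining $\mathcal W^\alpha_{2,\infty}$ equals $\max(2^{-2\alpha}\|s\|_2^2,\,w(s))$. The result follows from (3.5) and (3.6). □

**Remark 1:** Assumption (3.2) can indeed be met by this collection. Apply $\binom NAx^A\le(1+x)^N\le e^{Nx}$ at level $j=J+l$, with $N=|\mathcal I_j|$, $A=A(j,J)$ and $x=4^{-l}$. This gives

$$\log|\mathcal M^J|\le\kappa_02^J,\qquad\kappa_0=\sum_{l\ge0}\Big(c2^{-l}+\frac{l\log4}{(l+1)^{\theta}}\Big)<\infty.$$

Since $D_m\ge2^J$ on $\mathcal M^J$, every $\kappa>\kappa_0$ satisfies (3.2). The theorem also applies to any smaller $\kappa$ that satisfies it.

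**Remark 2:** The bound on $\|s\|_2$ in (2.2) cannot be dropped. Fix $j\ge0$ and let $s_T=T\sum_{k\in\mathcal I_j}\psi_{jk}$. For both collections $b_{j+1}(s_T)=0$, so (1.1) gives $\rho(s_T)\le C2^{j+1}$ for every $T$. Yet in the suprema defining $\mathcal B^\alpha_{2,\infty}$ and $\mathcal W^\alpha_{2,\infty}$, each term with $J<j$ tends to infinity with $T$.

## 4. Conclusion

Both maxiset theorems follow from (1.1). The converse half, which required a separate general theorem for non-nested models, reduces to the two cases of Step 1. That step does not use the selection criterion, which explains why no condition linking $K$ to $\alpha$ is needed. It also shows that no other rule for choosing among these projection estimators has a larger maxiset. The direct half needs only the Gaussian integral behind (3.3) and the two quadratic inequalities (3.4).

The argument takes advantage of the orthonormal coordinates and of the block $\Lambda_J$ shared by the models. It does not address the extensions of [Autin et al., 2010] to general dictionaries and to penalty constants growing with $n$, or the separate results of the preprint on splines.

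## References

[Autin et al., preprint] Autin, F., Loubes, J.-M., and Rivoirard, V. Maxisets for model selection estimators. Preprint, www.math.univ-toulouse.fr/~loubes/Publis/maxiselect7.pdf.

[Autin et al., 2010] Autin, F., Le Pennec, E., Loubes, J.-M., and Rivoirard, V. (2010). Maxisets for model selection. *Constr. Approx.*, 31(2):195–229. Statement numbers refer to arXiv:0802.4192.

[Baraud et al., 2009] Baraud, Y., Giraud, C., and Huet, S. (2009). Gaussian model selection with an unknown variance. *Ann. Statist.*, 37(2):630–672.

[Belitser and Nurushev, 2020] Belitser, E. and Nurushev, N. (2020). Needles and straw in a haystack: robust confidence for possibly sparse sequences. *Bernoulli*, 26(1). arXiv:1511.01803.

[Birgé and Massart, 2000] Birgé, L. and Massart, P. (2000). An adaptive compression algorithm in Besov spaces. *Constr. Approx.*, 16(1):1–36.

[Birgé and Massart, 2001] Birgé, L. and Massart, P. (2001). Gaussian model selection. *J. Eur. Math. Soc.*, 3:203–268.

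[Blanchard et al., 2018] Blanchard, G., Hoffmann, M., and Reiß, M. (2018). Early stopping for statistical inverse problems via truncated SVD estimation. *Electron. J. Stat.*, 12(2). Statement numbers refer to arXiv:1710.07278.

[Kerkyacharian and Picard, 2000] Kerkyacharian, G. and Picard, D. (2000). Thresholding algorithms, maxisets and well-concentrated bases. *Test*, 9(2):283–344.

[Massart, 2007] Massart, P. (2007). *Concentration Inequalities and Model Selection*. Lecture Notes in Mathematics 1896. Springer, Berlin.

[Rivoirard, 2004] Rivoirard, V. (2004). Maxisets for linear procedures. *Statist. Probab. Lett.*, 67(3):267–275.
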